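\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\operatorname{Sol}(U,\Omega)}

\begin{document}

\title[A first-order proof of convergence]{A first-order proof of convergence
for second-order dynamical systems solving paramonotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of P.~V.~Hai and T.~N.~Hai that their
second-order dynamical system with a smoothing term converges to a solution of a
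continuous paramonotone variational inequality. After the smoothing term is moved
into the damping, a linear change of variables gives a first-order projection flow
with a square-integrable error in its argument. One differential inequality proves
that such a flow converges. The same lemma yields their theorem in discrete time.
In both cases a monotonicity hypothesis on the coefficients becomes unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variational inequality}
Given a nonempty closed convex set $\Omega\subseteq\R^d$ and an operator
$U:\Omega\to\R^d$, consider the problem
\begin{equation}\tag{VI}\label{VI}
\text{find $s\in\Omega$ with $\inner{U(s)}{b-s}\geq0$ for all $b\in\Omega$.}
\end{equation}
We write $\Sol$ for its set of solutions, $P_\Omega$ for the projection onto
$\Omega$, and
\[
F(p)\triangleq\frac{U(p)}{\max\{1,\|U(p)\|\}}.
\]
For operators that are paramonotone and merely continuous, P.~V.~Hai and
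T.~N.~Hai \cite{HH} introduced the system
\begin{equation}\label{sys}
\begin{cases}
p=x+\lambda x',\qquad y=P_\Omega\bigl(p-\alpha_0F(p)\bigr),\\
x''+\alpha_1x'=\delta\,(y-x),
\end{cases}
\end{equation}
whose coefficients $\alpha_0,\alpha_1,\delta,\lambda$ depend on time. Their main
result \cite[Theorem 3.4]{HH} gives conditions under which $x''\in L^2$,
$x'(t)\to0$, and $x(t)$ tends to a solution of \eqref{VI}. They also prove
convergence of a discretization \cite[Theorem 4.3]{HH}.

Our aim is a simpler proof of both theorems. The idea is to measure the projection
step from $p$ instead of from $x$. With $a=\alpha_1-\delta\lambda$, system
\eqref{sys} reads
\[
x''+ax'=\delta\,(y-p),\qquad \|y-p\|\leq\alpha_0 .
\]
If $r'=ar-1$, then the point $q=x+rx'$ satisfies the first-order equation
\[
q'=r\delta\,\bigl[P_\Omega\bigl(p-\alpha_0F(p)\bigr)-p\bigr].
\]
This is the usual projection flow, except that the field is evaluated at $p$ rather
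than at $q$. The error $q-p=(r-\lambda)x'$ is square integrable, and it does not
disturb the first-order convergence argument (Lemma \ref{key}).

\subsection{Related works}
First-order methods with normalized steps for paramonotone problems were studied by
Bello Cruz and Iusem \cite{BI} in discrete time and by T.~N.~Hai \cite{Hai} in
continuous time. Lemma \ref{key} is a perturbed form of the quasi-Fej\'er argument
for these methods; see also \cite{AIS}. Second-order methods go back to Polyak
\cite{Polyak}, and the smoothing term $\lambda x'$ comes from \cite{ALP}.

The only earlier proof of the two theorems that we know is the one in \cite{HH}. In
the manner of \cite{BC}, it derives a second-order differential inequality for the
squared distance from $x$ to a solution. That inequality is used three times: to
bound the trajectory, to show that the distance has a limit, and to find a cluster
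point in $\Sol$. Each use relies on the monotonicity of $a$, and the whole analysis
is then repeated with second differences. Here one first-order inequality replaces
all three steps, in both settings. We keep from \cite{HH} the preliminary energy
estimate for the velocity, and the Riccati equation that enters the hypotheses and
the proof of feasibility. For feasibility we use half-spaces in place of Riemann
sums.

The change of variables is a known device. Ghadimi, Feyzmahdavian and Johansson
\cite{GFJ} used it for the heavy ball method, and Sebbouh, Gower and Defazio
\cite{SGD} for its stochastic version with variable momentum. In continuous time it
underlies the averaging technique of \cite{ABN,MFAO}. Our weights $r(t)$ and $r_n$
are those of Attouch and Cabot \cite{AC1,AC2}, the latter taken with nonpositive
momentum. What we add is the reduction of \eqref{sys} and its discretization, by
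this device, to a single lemma. None of these papers is needed to follow the proofs.

\subsection{Organization of the paper}
Section \ref{s2} contains the first-order lemma and shows that trajectories and
iterates stay in $\Omega$. The convergence theorems are proved in Section \ref{s3}
for continuous time and in Section \ref{s4} for discrete time.

\section{Preliminaries}\label{s2}
Functions of time are defined on $[t_0,\infty)$, and the spaces $L^1$, $L^2$ refer
to this interval. Relations involving derivatives are understood almost everywhere.

\subsection{Monotone operators}
\begin{defn}
The operator $U$ is \emph{paramonotone} if $\inner{U(b)-U(c)}{b-c}\geq0$ for all
$b,c\in\Omega$, with equality only when $U(b)=U(c)$.
\end{defn}

The following assumption, taken from \cite{HH}, is in force everywhere below.

\begin{asu}\label{asuU}
The set $\Omega\subseteq\R^d$ is closed and convex, $U$ is continuous and
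paramonotone on $\Omega$, and $\Sol\neq\emptyset$.
\end{asu}

For $p\in\Omega$, $\alpha\geq0$ and $s\in\Sol$, define the step and the gap by
\[
D_\alpha(p)\triangleq P_\Omega\bigl(p-\alpha F(p)\bigr)-p,\qquad
g_s(p)\triangleq\inner{F(p)}{p-s}.
\]
Since $P_\Omega$ is nonexpansive and fixes $p$, and $\|F(p)\|\leq1$, we have
\begin{equation}\label{step}
\|D_\alpha(p)\|\leq\alpha .
\end{equation}
Paramonotonicity enters only through the next lemma, which is standard
\cite{Iusem}.

\begin{lem}\label{gap}
Let $s\in\Sol$ and $p\in\Omega$. Then $g_s(p)\geq0$, and $g_s(p)=0$ implies
$p\in\Sol$.
\end{lem}
\begin{proof}
The number $g_s(p)$ is a positive multiple of
$\inner{U(p)-U(s)}{p-s}+\inner{U(s)}{p-s}$, and both terms are nonnegative. If both
vanish, then $U(p)=U(s)$ and $\inner{U(p)}{b-p}=\inner{U(s)}{b-s}\geq0$ for all
$b\in\Omega$.
\end{proof}

\subsection{Ordinary differential equations}
We use two elementary facts about a locally absolutely continuous real function
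$\phi$.
\begin{itemize}
\item[(A)] \emph{If $\phi,\psi\geq0$, $\psi$ is measurable and
$\phi'+\psi\leq\varepsilon\in L^1$, then $\psi\in L^1$ and $\phi$ has a finite
limit.} Indeed, $\phi(t)+\int_{t_0}^t(\psi-\varepsilon)$ is nonincreasing and bounded
below.
\item[(B)] \emph{If $\phi(t_0)\geq0$ and $\phi'+\mu\phi\geq0$ with $\mu$ continuous,
then $\phi\geq0$.} Indeed, $\phi(t)\exp\int_{t_0}^t\mu$ is nondecreasing.
\end{itemize}

Both convergence theorems rest on the following lemma.

\begin{lem}[Perturbed first-order flow]\label{key}
Let $h,\alpha\geq0$ be measurable, with $h$ bounded, $h\alpha^2\in L^1$ and
$h\alpha\notin L^1$. Let $p$ be measurable with values in $\Omega$, and let $q$ be
locally absolutely continuous with values in $\R^d$. If
\[
q'=hD_\alpha(p),\qquad q-p\in L^2,\qquad q(t)-p(t)\to0,
\]
then $q(t)$ converges to a point of $\Sol$.
\end{lem}
\begin{proof}
Let $s\in\Sol$ and write $D=D_\alpha(p)$. Nonexpansiveness of $P_\Omega$ gives
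$\|p-s+D\|^2\leq\|p-s-\alpha F(p)\|^2$, and hence
\[
2\inner{D}{p-s}+\|D\|^2\leq\alpha^2-2\alpha g_s(p).
\]
Add $2\inner{D}{q-p}-\|D\|^2\leq\|q-p\|^2$ and multiply by $h$ to get
\begin{equation}\label{fejer}
\frac{d}{dt}\|q-s\|^2+2h\alpha\,g_s(p)\leq h\bigl(\alpha^2+\|q-p\|^2\bigr)\in L^1.
\end{equation}
By (A), $\|q(t)-s\|$ has a finite limit and $h\alpha\,g_s(p)\in L^1$. The function
$h\alpha\leq h+h\alpha^2$ is locally integrable but not integrable, so
$\liminf_{t\to\infty}g_s(p(t))=0$. As $q$ is bounded and $q-p\to0$, there are
$t_k\to\infty$ and $x_\star\in\Omega$ such that
\[
g_s(p(t_k))\to0,\qquad p(t_k)\to x_\star,\qquad q(t_k)\to x_\star.
\]
By continuity $g_s(x_\star)=0$, so $x_\star\in\Sol$ by Lemma \ref{gap}. Since $s$ was
an arbitrary solution, $\|q(t)-x_\star\|$ has a limit, and the sequence $(t_k)$ shows
that this limit is zero.
\end{proof}

We turn to system \eqref{sys}. As in \cite{HH}, the coefficients
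$\alpha_1,\delta>0$ and $\lambda\geq0$ are locally absolutely continuous,
$\alpha_0>0$ is locally integrable, and
\begin{equation}\label{init}
x(t_0)=x_0,\qquad x'(t_0)=\tfrac14\alpha_1(t_0)(x_1-x_0),\qquad x_0,x_1\in\Omega.
\end{equation}
A \emph{global solution} is a function $x\in C^1([t_0,\infty);\R^d)$, with $x'$
locally absolutely continuous, that satisfies \eqref{sys} and \eqref{init}. To give
\eqref{sys} a meaning a priori, extend $U$ to $\R^d$ in any way. Lemma \ref{inv} will
show that the extension is never used.

The hypotheses of \cite{HH} involve the solution $\gamma$ of the Riccati equation
\begin{equation}\label{ric}
\gamma'+\alpha_1\gamma-\gamma^2=\delta,\qquad\gamma(t_0)=\tfrac14\alpha_1(t_0).
\end{equation}
It exists on all of $[t_0,\infty)$ whenever
\begin{equation}\label{over}
A\triangleq\tfrac14(\alpha_1^2+2\alpha_1')-\delta\geq0.
\end{equation}
To see this, solve the linear equation $v''=Av$ with $v(t_0)=1$ and
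$v'(t_0)=\alpha_1(t_0)/4$. While $v$ is positive, $v'$ is nondecreasing, so $v\geq1$
and $v'>0$ for all time. Then $\gamma=\alpha_1/2-v'/v$ solves \eqref{ric}.

\begin{lem}[Feasibility]\label{inv}
If \eqref{over} holds and $\lambda\gamma\leq1$, then every global solution satisfies
$x(t),p(t)\in\Omega$ for all $t\geq t_0$.
\end{lem}
\begin{proof}
Let $\ell$ be an affine function that is nonnegative on $\Omega$. Put $\phi=\ell(x)$
and $\psi=\phi'+\gamma\phi$. By \eqref{ric}, \eqref{sys} and \eqref{init},
\[
\psi'+(\alpha_1-\gamma)\psi=\phi''+\alpha_1\phi'+\delta\phi=\delta\,\ell(y)\geq0,
\qquad\psi(t_0)=\gamma(t_0)\ell(x_1)\geq0.
\]
Fact (B) gives $\psi\geq0$ and then, as $\phi(t_0)=\ell(x_0)\geq0$, also $\phi\geq0$.
Hence $\ell(p)=(1-\lambda\gamma)\phi+\lambda\psi\geq0$. Thus $x(t)$ and $p(t)$ lie in
every closed half-space containing $\Omega$, and so in $\Omega$.
\end{proof}

\subsection{Difference equation}
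The discretization in \cite{HH} has coefficients $\beta_0(n),\beta_1(n),\xi(n)\geq0$
and $\eta(n)\in\R$. It starts from $z_0,z_1\in\Omega$ and, with
$d_n\triangleq z_n-z_{n-1}$, sets for $n\geq1$
\begin{equation}\label{dsys}
\begin{cases}
p_n=z_n+\eta(n)d_n,\qquad w_n=P_\Omega\bigl(p_n-\beta_0(n)F(p_n)\bigr),\\
d_{n+1}-d_n+\beta_1(n)d_n=\xi(n)(w_n-z_n).
\end{cases}
\end{equation}
We recall the feasibility argument of \cite{HH}.

\begin{lem}\label{dinv}
If
\begin{equation}\label{conv}
-1\leq\eta(n)\leq0,\qquad1\leq\beta_1(n)\leq\beta_1(n)+\xi(n)\leq2
\qquad\forall n\geq1,
\end{equation}
then $z_n,p_n\in\Omega$ for all $n\geq1$.
\end{lem}
\begin{proof}
The point $p_n$ lies on the segment $[z_{n-1},z_n]$, and
\[
z_{n+1}=[2-\beta_1(n)-\xi(n)]z_n+[\beta_1(n)-1]z_{n-1}+\xi(n)w_n
\]
is a convex combination. The claim follows by induction.
\end{proof}

\section{Convergence analysis in continuous time}\label{s3}
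Recall that $a=\alpha_1-\delta\lambda$.

\begin{asu}\label{asuC}
Condition \eqref{over} holds, $\lambda\gamma\leq1$, the function $\lambda$ is bounded,
$\delta\alpha_0^2\in L^1$ and $\delta\alpha_0\notin L^1$. Moreover, for some constants
$m,M>0$,
\begin{equation}\label{bounds}
m\leq a\leq M,\qquad\sup\delta<\infty.
\end{equation}
\end{asu}

\begin{rem}
Assumption 3.1 of \cite{HH} contains all the conditions in the first sentence. In
place of \eqref{bounds} it requires $a'\leq0$ and $2a-C_2\delta\geq C_1$ for some
$C_1,C_2>0$. These give $C_1/2\leq a\leq a(t_0)$ and $\delta\leq2a(t_0)/C_2$. So the
next theorem contains \cite[Theorem 3.4]{HH}.
\end{rem}

\subsection{Theoretical analysis}
\begin{thm}\label{thmC}
Under Assumptions \ref{asuU} and \ref{asuC}, every global solution of \eqref{sys},
\eqref{init} has the following properties.
\begin{enumerate}
\item[(i)] $x''\in L^2$.
\item[(ii)] $x'(t)\to0$ as $t\to\infty$.
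\item[(iii)] $x(t)$ converges to a point of $\Sol$ as $t\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{inv}, $p$ takes values in $\Omega$. Since
$y-x=D_{\alpha_0}(p)+\lambda x'$, the system becomes
\[
x''+ax'=f,\qquad f\triangleq\delta D_{\alpha_0}(p).
\]
Here $f\in L^2$, because $\|f\|^2\leq(\sup\delta)\,\delta\alpha_0^2$ by \eqref{step}.

{\bf Step 1:} The velocity. We have
\[
\frac{d}{dt}\|x'\|^2+m\|x'\|^2\leq2\inner{f}{x'}-m\|x'\|^2\leq\frac{\|f\|^2}{m}.
\]
By (A), $\|x'\|^2$ is integrable and has a limit, which must be zero. This proves
(ii), and (i) follows from $x''=f-ax'$.

{\bf Step 2:} Reduction to first order. The function
\[
r(t)\triangleq\int_t^\infty\exp\Bigl(-\int_t^\tau a(u)\,du\Bigr)\,d\tau
\]
satisfies $1/M\leq r\leq1/m$ and $r'=ar-1$. For $q\triangleq x+rx'$ we therefore get
\[
q'=r(x''+ax')=r\delta\,D_{\alpha_0}(p).
\]
By Step 1, $q-p=(r-\lambda)x'$ belongs to $L^2$ and tends to zero. Lemma \ref{key},
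with $h=r\delta$ and $\alpha=\alpha_0$, shows that $q$ converges to a point of $\Sol$.
By (ii), $x=q-rx'$ has the same limit.
\end{proof}

\subsection{Parameter choices}
The damping may oscillate, which the condition $a'\leq0$ excludes.

\begin{prop}
Assumption \ref{asuC} holds for $t_0=0$ and
\[
\alpha_0(t)=\frac1{t+1},\qquad\alpha_1(t)=4+\sin t,\qquad\delta(t)=1,\qquad
\lambda(t)=\frac13.
\]
\end{prop}
\begin{proof}
We have $A\geq(9-2)/4-1>0$ and $8/3\leq a\leq14/3$. The formula
$\gamma=\alpha_1/2-v'/v$ gives $\lambda\gamma\leq5/6$. Finally,
$\alpha_0\in L^2\setminus L^1$.
\end{proof}

\section{Convergence analysis in discrete time}\label{s4}
Put $\theta_n\triangleq\beta_1(n)-1-\xi(n)\eta(n)$. Condition \eqref{conv} implies
$\theta_n\geq0$ and $\xi(n)\leq1$.

\begin{asu}\label{asuD}
Condition \eqref{conv} holds, $\sum_n\xi(n)\beta_0(n)^2<\infty$ and
$\sum_n\xi(n)\beta_0(n)=\infty$. Moreover,
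\begin{equation}\label{rho}
\rho\triangleq\sup_{n\geq1}\theta_n<1.
\end{equation}
\end{asu}

\begin{rem}
Assumption 4.1 of \cite{HH} contains the conditions in the first sentence. In place of
\eqref{rho} it requires that $(\theta_n)$ be decreasing and that
\[
[\beta_1(n)-1+\xi(n)]\,[\beta_1(n)-1+(\eta(n)^2+Q_1)\xi(n)]\leq1-Q_2
\]
for some $Q_1>0$ and $Q_2\in(0,1)$. By the Cauchy--Schwarz inequality with weights
$\beta_1(n)-1$ and $\xi(n)$, the left side is at least $\theta_n^2$. Hence
$\rho\leq\sqrt{1-Q_2}$, and the next theorem contains \cite[Theorem 4.3]{HH}.
\end{rem}

\subsection{Theoretical analysis}
\begin{thm}\label{thmD}
Under Assumptions \ref{asuU} and \ref{asuD}, the sequence $(z_n)$ generated by
\eqref{dsys} converges to a point of $\Sol$.
\end{thm}
\begin{proof}
By Lemma \ref{dinv}, $p_n\in\Omega$. Since $w_n-z_n=D_{\beta_0(n)}(p_n)+\eta(n)d_n$,
the recursion becomes
\[
d_{n+1}=-\theta_nd_n+f_n,\qquad f_n\triangleq\xi(n)D_{\beta_0(n)}(p_n).
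\]
Here $f=(f_n)\in\ell^2$, because $\|f_n\|^2\leq\xi(n)\beta_0(n)^2$ by \eqref{step}.

{\bf Step 1:} The velocity. Let $S_N=(\sum_{n=1}^N\|d_n\|^2)^{1/2}$. The triangle
inequality gives $S_N\leq\|d_1\|+\rho S_N+\|f\|_{\ell^2}$. As $\rho<1$, we get
$(d_n)\in\ell^2$.

{\bf Step 2:} Reduction to first order. The alternating series
\[
r_n\triangleq1-\theta_n+\theta_n\theta_{n+1}-\theta_n\theta_{n+1}\theta_{n+2}+\cdots
\]
satisfies $1-\rho\leq r_n\leq1$ and $r_n=1-\theta_nr_{n+1}$. So
$q_n\triangleq z_{n-1}+r_nd_n$ lies on the segment $[z_{n-1},z_n]$, as does $p_n$, and
\[
q_{n+1}-q_n=(1-\theta_nr_{n+1}-r_n)d_n+r_{n+1}f_n=r_{n+1}f_n.
\]
For $n\geq1$ and $t\in[n,n+1)$, set
\[
q(t)=q_n+(t-n)r_{n+1}f_n,\quad p(t)=p_n,\quad h(t)=r_{n+1}\xi(n),\quad
\alpha(t)=\beta_0(n).
\]
Then $q$ is continuous and piecewise linear, $q'=hD_\alpha(p)$, and
$\|q(t)-p(t)\|\leq\|d_n\|+\|f_n\|$. This bound is square summable, so it also tends
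to zero. The conditions of Lemma \ref{key} on $h$ and $\alpha$ follow from
$(1-\rho)\xi(n)\leq h(t)\leq\xi(n)\leq1$. That lemma, with $t_0=1$, shows that $q_n$
converges to a point of $\Sol$. Since $\|z_n-q_n\|\leq\|d_n\|\to0$, so does $z_n$.
\end{proof}

\subsection{Parameter choices}
Here too the coefficients may oscillate.

\begin{prop}
Assumption \ref{asuD} holds for
\[
\beta_0(n)=\frac1{n+1},\qquad\beta_1(n)=\frac{5+(-1)^n}{4},\qquad\xi(n)=\frac14,
\qquad\eta(n)=-\frac12.
\]
\end{prop}
\begin{proof}
We have $1\leq\beta_1(n)\leq\beta_1(n)+\xi(n)\leq7/4$ and
$\beta_0\in\ell^2\setminus\ell^1$, while $\theta_n$ alternates between $1/8$ and $5/8$.
\end{proof}

\section{Conclusion}
After a linear change of variables, the system of \cite{HH} and its discretization are
instances of the same perturbed first-order flow, and inequality \eqref{fejer} gives
the convergence of both. The argument needs bounds on the effective damping but no
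monotonicity. It uses the lower bound $a\geq m>0$, so it does not address the case of
vanishing damping raised in \cite{HH}.

\begin{thebibliography}{99}

\bibitem{AIS} Ya.I. Alber, A.N. Iusem, M.V. Solodov: On the projected subgradient
method for nonsmooth convex optimization in a Hilbert space. Math. Program., 81,
23--35 (1998)

\bibitem{ALP} C.D. Alecsa, S.C. L\'aszl\'o, T. Pin\c ta: An extension of the second
order dynamical system that models Nesterov's convex gradient method. Appl. Math.
Optim., 84, 1687--1716 (2021)

\bibitem{ABN} H. Attouch, R.I. Bo\c t, D.-K. Nguyen: Fast convex optimization via time
scale and averaging of the steepest descent. arXiv:2208.08260 (2022)

\bibitem{AC1} H. Attouch, A. Cabot: Asymptotic stabilization of inertial gradient
dynamics with time-dependent viscosity. J. Differential Equations, 263, 5412--5458
(2017)

\bibitem{AC2} H. Attouch, A. Cabot: Convergence rates of inertial forward-backward
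algorithms. SIAM J. Optim., 28, 849--874 (2018)

\bibitem{BI} J.Y. Bello Cruz, A.N. Iusem: Convergence of direct methods for
paramonotone variational inequalities. Comput. Optim. Appl., 46, 247--263 (2010)

\bibitem{BC} R.I. Bo\c t, E.R. Csetnek: Second order forward-backward dynamical systems
for monotone inclusion problems. SIAM J. Control Optim., 54, 1423--1443 (2016)

\bibitem{GFJ} E. Ghadimi, H.R. Feyzmahdavian, M. Johansson: Global convergence of the
Heavy-ball method for convex optimization. arXiv:1412.7457 (2014)

\bibitem{HH} P.V. Hai, T.N. Hai: Second-order dynamical systems with a smoothing effect
for solving paramonotone variational inequalities. arXiv:2411.14651 (2024)

\bibitem{Hai} T.N. Hai: Dynamical systems for solving variational inequalities. J. Dyn.
Control Syst., 28, 681--696 (2022)

\bibitem{Iusem} A.N. Iusem: On some properties of paramonotone operators. J. Convex
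Anal., 5, 269--278 (1998)

\bibitem{MFAO} R. Maulen-Soto, J. Fadili, H. Attouch, P. Ochs: Stochastic inertial
dynamics via time scaling and averaging. arXiv:2403.16775 (2024)

\bibitem{Polyak} B.T. Polyak: Some methods of speeding up the convergence of iteration
methods. U.S.S.R. Comput. Math. Math. Phys., 4, 1--17 (1964)

\bibitem{SGD} O. Sebbouh, R.M. Gower, A. Defazio: Almost sure convergence rates for
Stochastic Gradient Descent and Stochastic Heavy Ball. arXiv:2006.07867 (2020)

\end{thebibliography}

\end{document}
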